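# A Short Proof of Exponential Concentration for Plug-in Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the exponential concentration inequality of Liu, Lafferty and Wasserman for a kernel plug-in estimator of the Shannon entropy, with the same constants and fewer assumptions. One Lipschitz inequality in $L_1$ controls both the bias and the fluctuations, so the proof needs no expansion of the entropy and no analysis of boundary regions. The original statement does not say whether its sample size threshold may depend on the accuracy $\epsilon$. We show that it must, and that for bounded kernels the short proof reaches the optimal range $\epsilon\gtrsim n^{-1/4}$. We also obtain the parametric range $\epsilon\gtrsim n^{-1/2}$ when the density stays away from the levels at which the estimator is clipped.

## 1 Introduction

This paper concerns the estimation of the Shannon entropy
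$$H(p)=-\int_{\mathcal X}p(x)\log p(x)\,dx$$
of a density $p$ on $\mathcal X=[0,1]^2$ from $n$ independent observations. Entropy estimates also give estimates of the mutual information $I(p)=H(p_1)+H(p_2)-H(p)$, where $p_1,p_2$ are the marginals of $p$.

Liu, Lafferty and Wasserman [5] take the mirror image kernel density estimator [8, 4], clip it to the known range of $p$, and plug it into $H$. Their Theorem 2.1 states that the resulting estimator $\widehat H$ satisfies
$$\sup_{p\in\Sigma}\mathbb P\big(|\widehat H-H(p)|>\epsilon\big)\le 2\exp\Big(-\frac{n\epsilon^2}{36\kappa^2}\Big)\qquad\text{for } n>N_0,\tag{1.1}$$
where the Hölder class $\Sigma$ and the constant $\kappa$ are recalled in Section 2. Their proof bounds the bias of the density estimator to second order, separately in the interior, along the edges and at the corners. It then expands the entropy to second order and applies McDiarmid's inequality [6].

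The simplest later treatment that we know is by Singh and Póczos [10], who handle general density functionals. It keeps these three steps and takes the first from [9], where the cube is divided into $3^d$ regions. Pujol [7] gives another proof of the first step, by reflecting the density and summing over boundary configurations.

We show that both second-order steps can be removed. The clipped entropy is a Lipschitz function on $L_1$, and the mirror image estimator is consistent in $L_1$ because its mean is a local average of $p$. These two facts and McDiarmid's inequality give (1.1).

The tools are classical. Devroye [1, 2, 3] developed the $L_1$ theory for integrable kernels, including the bounded difference argument. Our variance step is that of [5, 10], and an $L_1$ bound is used for one term of a bias estimate in [10, Section 6.2]. Our contribution is to show that the $L_1$ bound alone proves (1.1), and that no finer analysis can improve the order of the resulting range of $\epsilon$.

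Section 2 states the results, and Section 3 contains the whole proof of (1.1). Section 4, which that proof does not use, studies smaller values of $\epsilon$. Section 5 concludes.

## 2 Estimator and Main Result

Let $x^1,\dots,x^n$ be independent with density $p$ on $\mathcal X$. The following three assumptions are those of [5].

**Assumption 2.1 (Density assumption).** The density belongs to the class $\Sigma=\Sigma_\kappa(2,L)$. That is, $0<\kappa_1\le p\le\kappa_2<\infty$ and
$$|p(y)-p(x)-\langle\nabla p(x),y-x\rangle|\le L\|y-x\|_2^2\qquad\text{for all }x,y\in\mathcal X.\tag{2.1}$$

**Assumption 2.2 (Boundary assumption).** The gradient $\nabla p(x)$ tends to zero as $x$ tends to any boundary point of $\mathcal X$.

**Assumption 2.3 (Kernel assumption).** The kernel $K\ge0$ vanishes outside $[-1,1]$, and satisfies $\int K(u)\,du=1$ and $\int uK(u)\,du=0$.

Throughout, $n$ is large enough that the bandwidth satisfies $h\le1/2$. Put $K_h(u)=K(u/h)/h$ and
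$$w(s,t)=K_h(s-t)+K_h(s+t)+K_h(s-2+t),\qquad W(x,y)=w(x_1,y_1)\,w(x_2,y_2).$$
The mirror image estimator and its clipped version are
$$\widetilde p_h(x)=\frac1n\sum_{i=1}^nW(x,x^i),\qquad \widehat p_h=T\widetilde p_h,\tag{2.2}$$
where $Tu=\min\{\kappa_2,\max\{\kappa_1,u\}\}$ acts pointwise. Multiplying out $W$ gives the nine terms of [5, (2.5)]. With $g(u)=u\log u$, the entropy estimator is $H(\widehat p_h)=-\int_{\mathcal X}g(\widehat p_h)$. We write
$$\kappa=\max\{|\log\kappa_1|,|\log\kappa_2|\}+1,\qquad R=\int K(u)^2\,du\in(0,\infty].$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.3 hold, and let $h\asymp n^{-1/4}$. There is a sequence $\epsilon_n\to0$ such that, for all $\epsilon\ge\epsilon_n$,*
$$\sup_{p\in\Sigma}\mathbb P\big(|H(\widehat p_h)-H(p)|>\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{36\kappa^2}\Big).\tag{2.3}$$
*In particular, for every $\epsilon>0$ there is an $N_0$ such that (2.3) holds for all $n>N_0$. If $R<\infty$, then $\epsilon_n=O(n^{-1/4})$.*

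This is Theorem 2.1 of [5] with the quantifier on $\epsilon$ made explicit, and without Assumption 2.2. The statement in [5] could also be read as providing one $N_0$ for all $\epsilon$, and the root-$n$ rate deduced there relies on that reading. The next result shows that this reading is false, and that the order $n^{-1/4}$ is optimal.

**Proposition 2.1.** *Let $K$ be bounded and satisfy Assumption 2.3, and let $h\asymp n^{-1/4}$. Let $\kappa_1<1<\kappa_2$, and let $L$ be sufficiently large. There are a density $p$ satisfying Assumptions 2.1 and 2.2 and a constant $c>0$ such that*
$$\mathbb P\big(H(\widehat p_h)-H(p)>cn^{-1/4}\big)\to1.$$
*Hence (2.3) fails at $\epsilon=cn^{-1/4}$ for all large $n$.*

The density in this example touches a clipping level. When that is excluded, the parametric rate does hold.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold, with $R<\infty$ and $h\asymp n^{-1/4}$. Fix $\delta>0$, and restrict the supremum in (2.3) to densities that satisfy Assumption 2.2 and $\kappa_1+\delta\le p\le\kappa_2-\delta$. Then there is a constant $C$ such that (2.3) holds for all $\epsilon\ge Cn^{-1/2}$. It holds for all $\epsilon>0$ if the leading factor $2$ is replaced by a larger constant, and the mean squared error is $O(1/n)$.*

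For mutual information, let $I(\widehat p_h)=H(\widehat p_{h,1})+H(\widehat p_{h,2})-H(\widehat p_h)$, where $\widehat p_{h,j}$ is obtained by integrating $\widehat p_h$ over the other coordinate.

**Corollary 2.1.** *In the setting of Theorem 2.1, for all $\epsilon\ge3\epsilon_n$,*
$$\sup_{p\in\Sigma}\mathbb P\big(|I(\widehat p_h)-I(p)|>\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{324\kappa^2}\Big).$$

*Proof.* The only property of $H$ used in Section 3 is that $f\mapsto H(Tf)$ is $\kappa$-Lipschitz on $L_1$. The marginals of $Tf$ take values in $[\kappa_1,\kappa_2]$, and taking marginals does not increase $L_1$ distances. So $f\mapsto I(Tf)$ is $3\kappa$-Lipschitz, and Section 3 applies with $3\kappa$ in place of $\kappa$. □

**Remark 2.1.** Corollary 2.1 of [5] uses a union bound and has leading factor $6$.

## 3 Theoretical Analysis

This section proves Theorem 2.1. The map $T$ is $1$-Lipschitz and $|g'|\le\kappa$ on $[\kappa_1,\kappa_2]$, so
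$$|H(Tf_1)-H(Tf_2)|\le\kappa\|f_1-f_2\|_1\qquad\text{for all }f_1,f_2\in L_1(\mathcal X).\tag{3.1}$$
Since $Tp=p$, this bounds the bias at once:
$$|\mathbb EH(\widehat p_h)-H(p)|\le\kappa\Delta_n,\qquad \Delta_n:=\sup_{p\in\Sigma}\mathbb E\|\widetilde p_h-p\|_1.\tag{3.2}$$
Lemma 3.1 shows that $\Delta_n\to0$, at rate $n^{-1/4}$ if $R<\infty$. Lemma 3.2 shows that
$$\mathbb P\big(|H(\widehat p_h)-\mathbb EH(\widehat p_h)|\ge t\big)\le2\exp\Big(-\frac{nt^2}{32\kappa^2}\Big).\tag{3.3}$$

Set $\epsilon_n=18\kappa\Delta_n$. For $\epsilon\ge\epsilon_n$ the bias is at most $\epsilon/18$. Theorem 2.1 then follows from (3.3) with $t=17\epsilon/18$, because $(17/18)^2/32>1/36$.

Both lemmas rest on three properties of the weight $w\ge0$. For $s,t\in[0,1]$,
$$\text{(a) }\int_0^1w(s,t)\,dt=1,\qquad\text{(b) }w(s,t)=0\text{ if }|s-t|>h,\qquad\text{(c) }\int_0^1w(s,t)\,ds\le2.$$
For (a), the points $-t$, $t$, $2-t$ sweep out $[-1,2]$ once, so the integral equals $\int_{-1}^2K_h(s-r)\,dr=\int K$. For (b), both $s+t$ and $2-s-t$ are at least $|s-t|$. For (c), the first term of $w$ contributes at most $1$. The other two integrate $K_h$ over subsets of $[0,\infty)$ and $(-\infty,0]$ respectively, so together they contribute at most $1$.

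### 3.1 Analyzing the Bias Term

**Lemma 3.1.** *In the setting of Theorem 2.1, $\Delta_n\to0$. If $R<\infty$, then $\Delta_n=O(n^{-1/4})$.*

*Proof.* Fix $x\in\mathcal X$. Applying (2.1) to a step of length $1/2$ along the $j$th axis, in a direction that stays in $\mathcal X$, gives $|\partial_jp|\le2\kappa_2+L/2$ everywhere. By (a) and (b), the mean $\mathbb E\widetilde p_h(x)=\int W(x,y)p(y)\,dy$ is an average of values $p(y)$ with $\|y-x\|_\infty\le h$. Hence
$$|\mathbb E\widetilde p_h(x)-p(x)|\le(4\kappa_2+L)h.\tag{3.4}$$
The Cauchy–Schwarz inequality and the substitution used for (a) give $\int_0^1w(s,t)^2\,dt\le3\int K_h^2=3R/h$. Therefore
$$\operatorname{Var}\widetilde p_h(x)\le\frac{\kappa_2}{n}\int_{\mathcal X}W(x,y)^2\,dy\le\frac{9\kappa_2R^2}{nh^2}.\tag{3.5}$$
If $R<\infty$, these two bounds give $\Delta_n=O\big(h+(nh^2)^{-1/2}\big)=O(n^{-1/4})$.

If $R=\infty$, let $q\le\widetilde p_h$ be the unclipped estimator built from $\min\{K,M\}$, and let $m=\int\min\{K,M\}$. Then (3.5) holds for $q$ with $M$ in place of $R$, and the computation in (a) gives $\mathbb E[\widetilde p_h(x)-q(x)]\le\kappa_2(1-m^2)$. So, uniformly in $x$ and $p$,
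$$\mathbb E|\widetilde p_h(x)-\mathbb E\widetilde p_h(x)|\le3M\sqrt{\frac{\kappa_2}{nh^2}}+2\kappa_2(1-m^2).$$
Combine this with (3.4), let $n\to\infty$, and then let $M\to\infty$, so that $m\to1$. □

### 3.2 Analyzing the Variance Term

McDiarmid's inequality [6] states the following. If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $b$, then $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp(-2t^2/(nb^2))$ for all $t>0$.

**Lemma 3.2.** *Inequality (3.3) holds for all $p\in\Sigma$ and $t>0$.*

*Proof.* By (c), $\|W(\cdot,y)\|_1\le4$ for every $y$. Changing one observation therefore moves $\widetilde p_h$ by at most $8/n$ in $L_1$. By (3.1), McDiarmid's inequality applies to $H(\widehat p_h)$ with $b=8\kappa/n$. □

This completes the proof of Theorem 2.1.

## 4 Application to Rates of Convergence

We now prove Theorem 2.2 and Proposition 2.1. Both follow from the fact that, up to $O(n^{-1/2})$, all of the bias is caused by clipping.

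**Lemma 4.1.** *Let Assumptions 2.1–2.3 hold, with $R<\infty$ and $h\asymp n^{-1/4}$. Uniformly in $p$ and $x$, we have $\mathbb E(\widetilde p_h(x)-p(x))^2=O(n^{-1/2})$ and*
$$\mathbb EH(\widehat p_h)-H(p)=\int_{\mathcal X}g'(p)\,\mathbb E\big[(\widetilde p_h-\kappa_2)_+-(\kappa_1-\widetilde p_h)_+\big]\,dx+O(n^{-1/2}).\tag{4.1}$$

*Proof.* The first claim follows from (3.4) and (3.5). For the second, fix $x$ and let $Y$ have density $W(x,\cdot)$, so that $\mathbb E\widetilde p_h(x)=\mathbb Ep(Y)$. By (2.1) and (b),
$$|\mathbb E\widetilde p_h(x)-p(x)|\le2Lh^2+\sum_{j=1}^2|\partial_jp(x)|\,|\mathbb EY_j-x_j|.$$
If $h<x_j<1-h$, then $Y_j$ has density $K_h(x_j-\cdot)$, so $\mathbb EY_j=x_j$. Otherwise, take $y$ differing from $x$ only in coordinate $j$. Adding (2.1) for the pairs $(x,y)$ and $(y,x)$ gives $|\partial_jp(x)-\partial_jp(y)|\le2L|x_j-y_j|$. Letting $y$ tend to the nearer side gives $|\partial_jp(x)|\le2Lh$, by Assumption 2.2. In both cases the $j$th summand is at most $2Lh^2$, so
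$$|\mathbb E\widetilde p_h(x)-p(x)|\le6Lh^2=O(n^{-1/2}).\tag{4.2}$$

Since $0<g''\le1/\kappa_1$ on $[\kappa_1,\kappa_2]$ and $|\widehat p_h-p|\le|\widetilde p_h-p|$, Taylor's theorem gives
$$g(p)-g(\widehat p_h)=g'(p)(\widetilde p_h-\widehat p_h)-g'(p)(\widetilde p_h-p)-r,\qquad0\le r\le\frac{(\widetilde p_h-p)^2}{2\kappa_1}.$$
Take expectations and integrate over $\mathcal X$. The first term on the right gives the integral in (4.1). The other two give $O(n^{-1/2})$, by (4.2) and the first claim. □

*Proof of Theorem 2.2.* We have $(u-\delta)_+\le u^2/(4\delta)$ for all real $u$. Hence
$$(\widetilde p_h-\kappa_2)_+\le\frac{(\widetilde p_h-p)^2}{4\delta}\ \text{ if }p\le\kappa_2-\delta,\qquad(\kappa_1-\widetilde p_h)_+\le\frac{(\widetilde p_h-p)^2}{4\delta}\ \text{ if }p\ge\kappa_1+\delta.\tag{4.3}$$
By Lemma 4.1, the absolute bias is at most $Bn^{-1/2}$ for a constant $B$ not depending on $p$. As in Section 3, (3.3) then gives (2.3) for $\epsilon\ge Cn^{-1/2}$, with $C=18B$.

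Now replace the leading factor by $A=2\exp(C^2/(36\kappa^2))$. The bound then exceeds $1$ for $\epsilon<Cn^{-1/2}$, so it holds for all $\epsilon>0$. Integrating it shows that the mean squared error is at most $36\kappa^2A/n$. □

**Remark 4.1.** A margin can always be created by clipping at $\kappa_1-\delta$ and $\kappa_2+\delta$ instead. Choose $\delta\in(0,\kappa_1)$ so small that the new value of $\kappa$ is at most $1.05$ times the old one, and note that $0.99^2/(32\cdot1.05^2)>1/36$. The modified estimator then satisfies (2.3), with its original right-hand side, for all densities obeying Assumptions 2.1 and 2.2 and all $\epsilon\ge100Bn^{-1/2}$. Here $B$ is the bias constant for the new levels.

*Proof of Proposition 2.1.* Choose $a$ with $\max\{\kappa_1,1/e\}<a<1$. Choose a smooth $\psi:\mathcal X\to[0,1]$ that has compact support in $(0,1)^2$, equals $1$ on some square $Q$, and has integral $(1-a)/(\kappa_2-a)\in(0,1)$. Then
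$$p=a+(\kappa_2-a)\psi$$
is a density equal to $\kappa_2$ on $Q$. It satisfies Assumption 2.2, and it satisfies Assumption 2.1 for large $L$.

We have $g'(p)\ge0$ everywhere and $g'(p)\ge1$ on $Q$. Since $p\ge a>\kappa_1$, the second bound in (4.3) applies. Let $Q'$ be the square concentric with $Q$ with half its side length. Lemma 4.1 gives
$$\mathbb EH(\widehat p_h)-H(p)\ge\int_{Q'}\mathbb E(\widetilde p_h(x)-\kappa_2)_+\,dx-O(n^{-1/2}).\tag{4.4}$$

For small $h$ and $x\in Q'$, the reflected terms vanish and
$$nh^2\,\widetilde p_h(x)=\sum_{i=1}^nK\Big(\frac{x_1-x_1^i}h\Big)K\Big(\frac{x_2-x_2^i}h\Big).$$
The summands are i.i.d. and uniformly bounded, and their law does not depend on $x\in Q'$. They have mean $\kappa_2h^2$ and variance $\kappa_2R^2h^2-\kappa_2^2h^4$. Since $nh^2\to\infty$, the Lindeberg central limit theorem shows that $\sqrt{nh^2}\,(\widetilde p_h(x)-\kappa_2)$ converges in law to $N(0,\kappa_2R^2)$.

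Thus $\mathbb P\big(\widetilde p_h(x)-\kappa_2>(nh^2)^{-1/2}\big)$, which is the same for all $x\in Q'$, has a positive limit. Since $(nh^2)^{-1/2}\asymp n^{-1/4}$, there is a $c>0$ such that the right side of (4.4) is at least $2cn^{-1/4}$ for large $n$. By (3.3),
$$\mathbb P\big(H(\widehat p_h)-H(p)\le cn^{-1/4}\big)\le2\exp\Big(-\frac{c^2\sqrt n}{32\kappa^2}\Big)\to0.$$
At $\epsilon=cn^{-1/4}$, the left side of (2.3) therefore tends to $1$, while the right side tends to $0$. □

## 5 Discussions and Conclusions

The proof of Theorem 2.1 consists of the Lipschitz inequality (3.1), a first-order bound on the $L_1$ risk, and one application of McDiarmid's inequality. It does not use the boundary assumption, the vanishing first moment of $K$, or any symmetry of $K$. For fixed $\epsilon$ it applies unchanged to any uniformly Lipschitz class of densities with values in $[\kappa_1,\kappa_2]$, and to any bandwidth with $h\to0$ and $nh^2\to\infty$.

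The second-order analysis in [5] aims at a bias of order $n^{-1/2}$ over the whole class, which is Lemma 3.2 there. The example of Proposition 2.1 shows that this bound does not hold. The gap is the passage from (3.40) to (3.41) in [5]: clipping cannot increase the error $|\widetilde p_h-p|$, but it can increase the bias $|\mathbb E\widetilde p_h-p|$. Second-order smoothness becomes useful once the clipping levels are separated from the range of the density, and Theorem 2.2 and Remark 4.1 then recover the parametric rate.

## References

[1] L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 11(3):896–904, 1983.

[2] L. Devroye. An application of the Efron–Stein inequality in density estimation. *Annals of Statistics*, 15(3):1317–1320, 1987.

[3] L. Devroye. Exponential inequalities in nonparametric estimation. In G. Roussas, editor, *Nonparametric Functional Estimation and Related Topics*, pages 31–44. Kluwer, 1991.

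[4] I. Gijbels and J. Mielniczuk. Estimating the density of a copula function. *Communications in Statistics: Theory and Methods*, 19(2):445–464, 1990.

[5] H. Liu, J. Lafferty, and L. Wasserman. Exponential concentration for mutual information estimation with application to forests. In *Advances in Neural Information Processing Systems 25*, pages 2537–2545, 2012.

[6] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, London Mathematical Society Lecture Note Series 141, pages 148–188. Cambridge University Press, 1989.

[7] L. Pujol. Nonparametric estimation of a multivariate density under Kullback–Leibler loss with ISDE. arXiv:2205.03199, 2022.

[8] E. F. Schuster. Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics: Theory and Methods*, 14(5):1123–1136, 1985.

[9] S. Singh and B. Póczos. Generalized exponential concentration inequality for Rényi divergence estimation. In *Proceedings of the 31st International Conference on Machine Learning*, 2014. arXiv:1603.08589.

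[10] S. Singh and B. Póczos. Exponential concentration of a density functional estimator. In *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1603.08584.
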